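# Short proofs for the sequential optimality condition AKKT2 and its companion constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonlinear programs with twice continuously differentiable data, Andreani, Haeser, Ramos and Silva proved that the second-order cone-continuity property (CCP2) holds at a feasible point exactly when, for every objective function, the sequential condition AKKT2 implies the weak second-order necessary condition there. They also derived CCP2 from the relaxed constant rank constraint qualification, and from the Mangasarian–Fromovitz condition combined with weak constant rank. We give short, self-contained proofs of these results in their original generality. The characterization is reduced to one explicit inequality. The two sufficient conditions are treated together by differentiating a projector, with no constant rank theorem, inverse function theorem or Carathéodory-type lemma. The same computation shows that, under weak constant rank, CCP2 is equivalent to the first-order cone-continuity property.

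*Keywords:* nonlinear programming; second-order optimality conditions; sequential optimality conditions; constraint qualifications

## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega:=\{x\in\mathbb R^n : h(x)=0,\ g(x)\le 0\}, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$. All objective and constraint functions in this article are of class $C^2$.

An iterative method for (1.1) typically satisfies optimality conditions only up to a vanishing error, and its multiplier estimates may diverge. Sequential optimality conditions describe the limit points of such iterations. At first order, the standard example is the approximate Karush–Kuhn–Tucker (KKT) condition of Andreani *et al.* (2011). It implies the KKT conditions for every objective function exactly when the cone-continuity property (CCP) holds (Andreani *et al.*, 2016).

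Andreani *et al.* (2017) introduced the second-order counterparts, AKKT2 and CCP2. Their main theorem (Theorem 4.2 there) states that CCP2 holds at a feasible point if and only if, for every objective function, AKKT2 implies the weak second-order condition (WSOC) at that point. Its use in convergence theory rests on two sufficient conditions for CCP2 (Corollary 4.5 and Proposition 4.12 there). One is the Mangasarian–Fromovitz constraint qualification (MFCQ) together with the weak constant rank property (WCR). The other is the relaxed constant rank constraint qualification (RCRCQ), which permits unbounded multiplier sets. Our purpose is to simplify the proofs of the characterization and of both sufficient conditions.

The original proof of the characterization quotes the lemma of Finsler (1937) and Debreu (1952), applies it to a sequence of shifted matrices and concludes with an eigenvalue estimate. We keep its easy implication and its use of quadratic objective functions. We replace the rest by a single chain of inequalities, (4.4), which needs no auxiliary lemma and gives the weights in AKKT2 explicitly. The closest related statement is the description of AKKT2 on a perturbed critical subspace; see Haeser (2018) and Li *et al.* (2025, Definition 2.5).

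The larger saving concerns RCRCQ. The original argument draws on four external results: a variant of Carathéodory's lemma, a characterization of RCRCQ, the inner semicontinuity of the critical subspace and the constant rank theorem. It builds a second, bounded sequence of multipliers, and then compares the Hessians for the two sequences along a curve through each iterate. Curves in level sets of the constraints also underlie later work on constant rank conditions. Ribeiro & Sachine (2022) construct them from the inverse function theorem in an elementary treatment of local minimizers. Andreani *et al.* (2026, Lemmas 2.3 and 3.6) use them to compare the quadratic forms of different multipliers under other rank assumptions.

We need neither curves nor a comparison of multiplier sequences. Under WCR, the product rule turns the second-order inequality into one that contains no multiplier, (4.6), and this passes to the limit by continuity. What remains is a first-order question, which one least-norm argument settles for both MFCQ and RCRCQ. As a by-product, CCP2 and CCP are equivalent under WCR. We are not aware of an earlier statement of this equivalence.

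Section 2 fixes the notation and proves our only lemma. Section 3 recalls AKKT2 and its necessity. Section 4 proves the main theorem and then the sufficient conditions. Section 5 contains closing comments. No proof relies on a cited result.

## 2. Notation and preliminaries

We use the Euclidean norm for vectors and the induced norm for matrices. The identity matrix is $\mathbb I$, and $\mathrm{Sym}(n)$ is the space of symmetric $n\times n$ matrices. For $M\in\mathrm{Sym}(n)$ we put $M(d,e):=\langle d,Me\rangle$. The relation $H\preceq M$ *on a subspace* means that $H(d,d)\le M(d,d)$ for all $d$ in that subspace. The Moore–Penrose inverse of $B$ is $B^\dagger$, so $B^\dagger B$ is the orthogonal projector onto $(\ker B)^\perp$. For a set-valued mapping $F$, the set $\limsup_{x\to x^*}F(x)$ consists of all limits of sequences $w^k\in F(x^k)$ with $x^k\to x^*$.

Fix $x^*\in\Omega$. Inactive inequalities receive zero multipliers in all the conditions below, so we collect the equality constraints and the inequalities active at $x^*$ in one mapping $c=(c_i)_{i\in E\cup A}:\mathbb R^n\to\mathbb R^q$. The disjoint, possibly empty sets $E$ and $A$ index the equalities and the active inequalities, respectively. Let $J(x)$ be the Jacobian of $c$, with rows $\nabla c_i(x)^{\mathrm T}$, and set

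$$Y:=\{y\in\mathbb R^q: y_j\ge0 \text{ for } j\in A\},\qquad Q(x,y):=\sum_i y_i\nabla^2c_i(x).$$

The derivatives in $x$ of the Lagrangian $L(x,y):=f(x)+\langle y,c(x)\rangle$ are

$$\nabla L(x,y)=\nabla f(x)+J(x)^{\mathrm T}y,\qquad \nabla^2L(x,y)=\nabla^2f(x)+Q(x,y).$$

Along a sequence $\{x^k\}$ we abbreviate $J(x^k)$ to $J_k$.

**Definition 2.1** WSOC holds at $x^*$ if some $y\in Y$ satisfies $\nabla L(x^*,y)=0$ and $\nabla^2L(x^*,y)\succeq0$ on $\ker J(x^*)$.

**Definition 2.2** The point $x^*$ satisfies

- MFCQ (Mangasarian & Fromovitz, 1967) if $z=0$ is the only $z\in Y$ with $J(x^*)^{\mathrm T}z=0$;
- WCR (Andreani *et al.*, 2007) if $J(x)$ has constant rank near $x^*$;
- RCRCQ (Minchenko & Stakhovski, 2011) if, whenever $E\subset S\subset E\cup A$, the submatrix $J_S(x)$ of rows indexed by $S$ has constant rank near $x^*$;
- CCP (Andreani *et al.*, 2016) if $\limsup_{x\to x^*}K_1(x)\subset K_1(x^*)$, where $K_1(x):=\{J(x)^{\mathrm T}y:y\in Y\}$.

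Taking $S=E\cup A$ shows that RCRCQ implies WCR. The rank assumptions will be used only through the following standard fact (cf. Golub & Pereyra, 1973).

**Lemma 2.3** If a matrix function $B(x)$ is $C^1$ and has constant rank near $x^*$, then the orthogonal projector onto $\ker B(x)$ is $C^1$ near $x^*$.

*Proof.* If the rank is zero, the projector is $\mathbb I$. Otherwise, let $R(x)$ consist of rows of $B(x)$ that form a basis of the row space at $x^*$. Near $x^*$ these rows stay independent, and they still span the row space because the rank is constant. The projector is therefore $\mathbb I-R(x)^{\mathrm T}(R(x)R(x)^{\mathrm T})^{-1}R(x)$. □

## 3. The sequential condition AKKT2

In our notation, Definition 3.1 of Andreani *et al.* (2017) reads as follows.

**Definition 3.1** AKKT2 holds at $x^*$ if there are $x^k\to x^*$, vectors $y^k,\theta^k\in Y$ and non-negative scalars $\delta_k\to0$ such that

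$$\nabla L(x^k,y^k)\to0 \tag{3.1}$$

and, for all large $k$,

$$\nabla^2L(x^k,y^k)+J_k^{\mathrm T}\operatorname{diag}(\theta^k)J_k+\delta_k\mathbb I\succeq0. \tag{3.2}$$

The next result is their Theorem 3.4. We need it only for Corollary 4.3, and include it for completeness. The proof is a condensed form of the smooth penalty argument of Li *et al.* (2025, Theorem 3.4).

**Theorem 3.2** AKKT2 holds at every local minimizer $x^*$ of (1.1).

*Proof.* Choose a closed ball $\mathbb B$ centered at $x^*$ on which the inactive inequalities hold and such that $x^*$ minimizes $f$ on $\Omega\cap\mathbb B$. Define the $C^2$ functions

$$r(x):=\|x-x^*\|^4,\qquad \varphi(s):=\sum_{i\in E}s_i^2+\sum_{j\in A}\max\{0,s_j\}^4,$$

and let $x^k$ minimize $f+r+k\,\varphi\circ c$ on $\mathbb B$. Then $f(x^k)+r(x^k)+k\varphi(c(x^k))\le f(x^*)$. Every limit point $\bar x$ is therefore feasible and satisfies $f(\bar x)+r(\bar x)\le f(x^*)\le f(\bar x)$. Hence $x^k\to x^*$, and $x^k$ is eventually interior to $\mathbb B$.

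Define $y^k,\theta^k\in Y$ by $y^k=k\nabla\varphi(c(x^k))$ and $\operatorname{diag}(\theta^k)=k\nabla^2\varphi(c(x^k))$. The unconstrained optimality conditions at $x^k$ are

$$\nabla L(x^k,y^k)=-\nabla r(x^k),\qquad \nabla^2L(x^k,y^k)+J_k^{\mathrm T}\operatorname{diag}(\theta^k)J_k\succeq-\nabla^2r(x^k).$$

They give (3.1) and (3.2) with $\delta_k:=\|\nabla^2r(x^k)\|\to0$. □

## 4. Second-order stationarity under weak constraint qualifications

### 4.1 *The main theorem*

The cone denoted by $K_2^{\mathscr W}(x)$ in Andreani *et al.* (2017) is

$$K_2(x):=\{(J(x)^{\mathrm T}y,H): y\in Y,\ H\in\mathrm{Sym}(n),\ H\preceq Q(x,y)\text{ on }\ker J(x)\}. \tag{4.1}$$

We write $K_2^\infty:=\limsup_{x\to x^*}K_2(x)$.

**Definition 4.1** CCP2 holds at $x^*$ if $K_2^\infty\subset K_2(x^*)$.

**Theorem 4.2** (Andreani *et al.*, 2017, Theorem 4.2) A point $x^*\in\Omega$ satisfies CCP2 if and only if, for every $C^2$ objective function $f$, AKKT2 at $x^*$ implies WSOC at $x^*$.

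*Proof.* Put $\xi_f:=(-\nabla f(x^*),-\nabla^2f(x^*))$. By definition,

$$\text{WSOC holds}\iff \xi_f\in K_2(x^*). \tag{4.2}$$

Every element of $\mathbb R^n\times\mathrm{Sym}(n)$ equals $\xi_f$ for some quadratic $f$. It therefore suffices to prove that

$$\text{AKKT2 holds}\iff \xi_f\in K_2^\infty. \tag{4.3}$$

Assume AKKT2. The middle term of (3.2) vanishes on $\ker J_k$, so the pair $(J_k^{\mathrm T}y^k,\,-\nabla^2f(x^k)-\delta_k\mathbb I)$ lies in $K_2(x^k)$ for large $k$. By (3.1), it tends to $\xi_f$.

Conversely, let $x^k\to x^*$ and $(J_k^{\mathrm T}y^k,H_k)\to\xi_f$, where $y^k\in Y$ and $M_k:=Q(x^k,y^k)-H_k\succeq0$ on $\ker J_k$. Then (3.1) holds. Let $d$ be a unit vector and $e$ its orthogonal projection onto $\ker J_k$, so that $d-e=J_k^\dagger J_kd$ and $\|d+e\|\le2$. With $a_k:=\|M_kJ_k^\dagger\|$,

$$M_k(d,d)\ \ge\ M_k(d,d)-M_k(e,e)\ =\ M_k(d+e,d-e)\ \ge\ -2a_k\|J_kd\|\ \ge\ -ka_k^2\|J_kd\|^2-\frac1k. \tag{4.4}$$

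Since $\nabla^2L(x^k,y^k)=M_k+(\nabla^2f(x^k)+H_k)$, this gives (3.2) with every $\theta_i^k$ equal to $ka_k^2$ and $\delta_k:=1/k+\|\nabla^2f(x^k)+H_k\|\to0$. □

Theorems 3.2 and 4.2 together show that CCP2 is a second-order constraint qualification.

**Corollary 4.3** A local minimizer of (1.1) that satisfies CCP2 also satisfies WSOC.

**Remark 4.4** Inequality (4.4) is a difference of squares followed by the arithmetic–geometric mean inequality. It proves directly the part of the Finsler–Debreu lemma that is needed here, and we claim no novelty for it as a matrix inequality. The equivalence (4.3) also shows that, for any set $T$, the inclusion $K_2^\infty\subset T$ holds exactly when AKKT2 implies $\xi_f\in T$ for all $f$. Taking for $T$ the cone that describes the strong second-order condition gives Theorem 4.16 of Andreani *et al.* (2017).

### 4.2 *Sufficient conditions for CCP2*

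We first show that WCR reduces the verification of CCP2 to a first-order question.

**Proposition 4.5** If WCR and CCP hold at $x^*$, then so does CCP2.

*Proof.* Let $P(x)$ be the orthogonal projector onto $\ker J(x)$, which is $C^1$ near $x^*$ by Lemma 2.3. For a fixed $d\in\mathbb R^n$, put $u(x):=P(x)d$ and $v(x):=u'(x)u(x)$, where $u'$ is the Jacobian of $u$. Differentiating the identity $\langle J(x)^{\mathrm T}y,u(x)\rangle=0$ in the direction $u(x)$ gives

$$Q(x,y)(u(x),u(x))=-\langle J(x)^{\mathrm T}y,v(x)\rangle\qquad\text{for all } y\in\mathbb R^q \tag{4.5}$$

and all $x$ near $x^*$. By (4.1), it follows that

$$H(u(x),u(x))\le-\langle w,v(x)\rangle\qquad\text{for all }(w,H)\in K_2(x). \tag{4.6}$$

Now let $(w,H)\in K_2^\infty$. By CCP, $w=J(x^*)^{\mathrm T}y$ for some $y\in Y$. Take any $d\in\ker J(x^*)$, so that $u(x^*)=d$. As $u$ and $v$ are continuous, we may pass to the limit in (4.6) and then apply (4.5) at $x^*$:

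$$H(d,d)\le-\langle w,v(x^*)\rangle=Q(x^*,y)(d,d).$$

Hence $(w,H)\in K_2(x^*)$. □

**Remark 4.6** Identity (4.5) is the classical computation of the second fundamental form of a level set from a tangent vector field. Derivatives of tangent projectors play a similar role in optimization on manifolds; see Absil *et al.* (2013). Its use here is to remove the multiplier before the limit is taken.

The first-order statement that remains is known (Andreani *et al.*, 2016). We prove it by subtracting an asymptotic direction from a point of least norm, a device familiar from closedness and existence theorems (see Auslender & Teboulle, 2003; Bertsekas & Tseng, 2007).

**Proposition 4.7** If MFCQ or RCRCQ holds at $x^*$, then so does CCP.

*Proof.* Let $x^k\to x^*$ and $w^k\to w$ with $w^k\in K_1(x^k)$. Choose $y^k$ of least norm in the nonempty closed set $\{y\in Y:J_k^{\mathrm T}y=w^k\}$. If $\{y^k\}$ has a bounded subsequence, then $w\in K_1(x^*)$, as required.

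Otherwise $\|y^k\|\to\infty$ and, along a subsequence, $y^k/\|y^k\|$ tends to a unit vector $z\in Y$ with $J(x^*)^{\mathrm T}z=0$. This is impossible under MFCQ.

Under RCRCQ, let $S:=E\cup\{j\in A:z_j>0\}$. Project $z_S$ onto $\ker J_S(x^k)^{\mathrm T}$ and extend the result by zeros to a vector $z^k\in\mathbb R^q$. Then $J_k^{\mathrm T}z^k=0$, and $z^k\to z$ by Lemma 2.3. Since $y_j^k\to\infty$ for $j\in S\cap A$, we have $y^k-z^k\in Y$ for large $k$. Minimality gives $\|y^k\|\le\|y^k-z^k\|$, that is,

$$2\langle y^k,z^k\rangle\le\|z^k\|^2.$$

Dividing by $\|y^k\|$ and letting $k\to\infty$ yields $2\le0$, a contradiction. □

Because RCRCQ implies WCR, the two propositions give both sufficient conditions at once.

**Corollary 4.8** If $x^*$ satisfies RCRCQ, or satisfies both MFCQ and WCR, then CCP2 holds at $x^*$. In either case, AKKT2 implies WSOC at $x^*$.

A one-dimensional version of Example 4.13 of Andreani *et al.* (2017) shows that neither condition is necessary.

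**Example 4.9** (CCP2 holds while MFCQ and RCRCQ fail) Take $g_1(x)=x$, $g_2(x)=x^3$ and $x^*=0$ in $\mathbb R$. For every $x$ we have $\ker J(x)=\{0\}$ and $K_2(x)=[0,\infty)\times\mathbb R$, so CCP2 holds. The derivative of $g_2$ vanishes at $0$ and nowhere else, which rules out both MFCQ and RCRCQ.

Identity (4.5) also provides a converse to Proposition 4.5.

**Proposition 4.10** If WCR holds at $x^*$, then CCP2 and CCP are equivalent at $x^*$.

*Proof.* It remains to derive CCP from CCP2. Let $\kappa$ bound the norm of the derivative of $P$ on a neighborhood of $x^*$. For $x$ in this neighborhood and $d\in\ker J(x)$, the fields in (4.5) satisfy $u(x)=d$ and $\|v(x)\|\le\kappa\|d\|^2$. Hence $Q(x,y)\succeq-\kappa\|J(x)^{\mathrm T}y\|\,\mathbb I$ on $\ker J(x)$, and so

$$(w,-\kappa\|w\|\mathbb I)\in K_2(x)\qquad\text{for all } w\in K_1(x).$$

If $w\in\limsup_{x\to x^*}K_1(x)$, it follows that $(w,-\kappa\|w\|\mathbb I)\in K_2^\infty\subset K_2(x^*)$. In particular, $w\in K_1(x^*)$. □

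## 5. Final remarks

The proofs separate two tasks. CCP supplies a Lagrange multiplier at the limit point, and WCR carries the second-order inequality to that point. The last step in the proof of Proposition 4.5 applies to any $y$ with $J(x^*)^{\mathrm T}y=w$. In view of (4.3), an AKKT2 point satisfying WCR therefore satisfies the Hessian inequality in WSOC with every Lagrange multiplier that it has. For local minimizers the corresponding fact is known; see Andreani *et al.* (2010) and the account in Andreani *et al.* (2026, Section 2).

We have not revisited the verification that particular algorithms generate AKKT2 sequences, which is carried out in Sections 3.3 and 5 of Andreani *et al.* (2017). For any method whose feasible limit points satisfy AKKT2, Theorem 4.2 and Proposition 4.5 give WSOC at each such point where WCR and CCP hold.
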